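# Strong consistency of wavelet estimators in errors-in-variables regression: a necessary and sufficient condition on the noises

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly which sequences of known, independent noises allow a consistent estimator in nonparametric errors-in-variables regression. Under our condition, a wavelet estimator is strongly consistent at all Lebesgue points where the design density is positive. It needs no support assumption and no moment beyond the mean of the regression error. When the condition fails, no estimator is even weakly consistent. We then make the condition explicit for identically distributed, uniform and Gaussian noises. Finally, the consistency is extended to thresholding estimators and to designs without a density.

**Keywords** Errors-in-variables · Fourier-oscillating noise · Heteroscedastic noise · Strong consistency · Thresholding · Wavelets

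## 1 Introduction

Suppose that data $(W_l,Y_l)\in\mathbb R^d\times\mathbb R$ $(l=1,\dots,n)$ are generated by

$$Y_l=m(X_l)+\varepsilon_l,\qquad W_l=X_l+\delta_l, \tag{1}$$

where all the variables $X_l,\varepsilon_l,\delta_l$ are independent. The $X_l$ have a common unknown density $f_X$, and the $\varepsilon_l$ have a common unknown law with mean zero. The noise $\delta_l$ has a known law $\nu_l$, which may be any probability measure and may change with $l$. We write $(X,\varepsilon,Y)$ for a generic copy and put $p:=mf_X$. We ask for which noises the Borel function $m$ can be recovered with probability one.

Earlier answers are expressed through the Fourier transform

$$\sigma^{ft}(t):=\int_{\mathbb R^d}e^{it\cdot x}\,\mathrm d\sigma(x) \tag{2}$$

of a finite measure or an integrable function. For a common noise $\nu$ whose transform has no zeros, Fan and Truong (1993) obtain optimal rates, and Meister (2009) proves strong consistency at continuity points. Guo and Liu (2017) extend Meister's theorem to Lebesgue points in $\mathbb R^d$ and to wavelet estimators, assuming $E|Y|^4<\infty$. They also treat noises with periodic Fourier zeros, provided that $f_X$ has compact support. They explain that their method seems unable to remove this assumption or to handle thresholding.

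More is known about zeros in density deconvolution. Devroye (1989) gives a consistent estimator when $\nu^{ft}\ne0$ almost everywhere. All densities are identifiable precisely when the zero set of $\nu^{ft}$ has empty interior; see Meister (2009) for identifiability and general consistency in that problem. Rates in the presence of zeros are studied by Hall and Meister (2007), Delaigle and Meister (2011), and Belomestny and Goldenshluger (2021).

For varying noises, Delaigle and Meister (2007, 2008) introduce kernel estimators that divide by $\sum_{l\le n}|\nu_l^{ft}(t)|^2$. The latest consistency theorem of this type that we know is due to Thiam (2026), who also allows an error-free covariate. It assumes that one transform has no zeros and that these sums diverge for every $t$. Its strong version further requires polynomial growth of the sums, a bounded regression function and higher moments. Delaigle and Meister (2008, Theorem 3.3) find a necessary and sufficient condition for density estimation under one-dimensional symmetric stable noises with varying scales. We know of no such condition for general noises.

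We show that consistent estimation in model (1) is possible if and only if

$$\sum_{l=1}^\infty E\left|E\left(e^{it\cdot\delta_l}\,\middle|\,Z+\delta_l\right)\right|^2=\infty \tag{3}$$

for every $t\in\mathbb R^d$ and every random vector $Z$ in $\mathbb R^d$ independent of the noises. Thus the characteristic function has to be replaced by a conditional one. This makes a real difference: uniform noises on $[-l,l]$ satisfy (3), although $\sum_l|\nu_l^{ft}(t)|^2<\infty$ for every $t\neq0$. For the noises of Guo and Liu, our result removes both the fourth moment and the compact support.

Section 2 constructs the estimator and proves its strong consistency under (3). The converse is proved in Sect. 3. Section 4 evaluates the condition for concrete noises and gives a closed form estimator for Fourier-oscillating ones. Thresholding and general designs are treated in Sect. 5, and Sect. 6 contains some remarks.

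We write $A\lesssim B$ if $A\le CB$ for a constant $C$. All measures are finite, $\|\sigma\|$ is the total variation norm, and integrable functions are identified with measures. Further, $e_t(x):=e^{it\cdot x}$ and $B(x,r)$ is an open ball. The spaces $C_c$ and $C_0$ consist of the continuous functions on $\mathbb R^d$ that have compact support and that vanish at infinity, respectively.

## 2 An extension of Guo and Liu's theorem

Recall that $x$ is a Lebesgue point of $f$ if $r^{-d}\int_{B(x,r)}|f(u)-f(x)|\,\mathrm du\to0$ as $r\to0$. We call $x$ *regular* if it is a Lebesgue point of both $f_X$ and $p$, and $f_X(x)>0$. When $p$ is locally integrable, almost every point of $\{f_X>0\}$ is regular. The result to be extended is the following.

**Theorem 1** (Guo and Liu 2017, Theorems 4 and 5) *Let the noises in (1) have a common density $f_\delta$, and let $E|Y|^4<\infty$ and $p\in L^1(\mathbb R^d)$. Assume either that $f_\delta^{ft}$ has no zeros, or that $f_X,p\in L^2(\mathbb R^d)$ are supported in a given cube and*

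$$|f_\delta^{ft}(t)|\ge\prod_{s=1}^d\left|\sin\frac{\pi t_s}{\lambda_s}\right|^{v_s}(1+|t_s|)^{-\alpha_s} \tag{4}$$

*with $\lambda_s>0$, $\alpha_s\ge0$ and integers $v_s\ge0$. Then a linear wavelet estimator converges almost surely to $m(x)$ at each regular point $x$.*

We first put (3) into a more flexible form. For a complex measure $\sigma$ and a nonnegative measure $\tau$, define

$$D(\sigma,\tau):=\sup_{g\in C_c}\left\{2\operatorname{Re}\int g\,\mathrm d\sigma-\int|g|^2\,\mathrm d\tau\right\},\qquad I(\sigma,\tau):=\sum_{l=1}^\infty D(\sigma*\nu_l,\tau*\nu_l). \tag{5}$$

When $\sigma$ is real, it suffices to use real $g$. This is the variational form of the $\chi^2$ distance, and the next lemma lists its standard properties.

**Lemma 1**

(i) *$D(\sigma,\tau)=\int|\mathrm d\sigma/\mathrm d\tau|^2\,\mathrm d\tau$ if $\sigma\ll\tau$, and $D(\sigma,\tau)=\infty$ otherwise.*

(ii) *If $D(\sigma,\tau)<\infty$, then $\|\sigma\|^2\le\|\tau\|D(\sigma,\tau)$. If $|\sigma|\le\tau$, then $D(\sigma,\tau)\le\|\sigma\|$.*

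(iii) *If $\tau\le C\tau'$ with $C>0$, then $I(\sigma,\tau')\le C\,I(\sigma,\tau)$.*

(iv) *$I(\sigma*a,\tau*|a|)\le\|a\|_1I(\sigma,\tau)$ for $0\neq a\in L^1(\mathbb R^d)$.*

*Proof* If $D(\sigma,\tau)<\infty$, optimizing over scalar multiples of $g$ gives $|\int g\,\mathrm d\sigma|^2\le D(\sigma,\tau)\int|g|^2\mathrm d\tau$. Hence $\sigma$ has a density in $L^2(\tau)$. Whenever it has such a density, the formula in (i) follows by completing the square, since $C_c$ is dense in $L^2(\tau)$.

The first part of (ii) is the Cauchy–Schwarz inequality, and the second follows from $|\mathrm d\sigma/\mathrm d\tau|\le1$.

It suffices to prove (iii) and (iv) with $D$ in place of $I$. For (iii), replace $g$ by $Cg$ in (5). For (iv), write $a=\theta|a|$ with $|\theta|=1$, and put $g_y(x):=\theta(y)g(x+y)$. Then

$$2\operatorname{Re}\int g\,\mathrm d(\sigma*a)-\int|g|^2\mathrm d(\tau*|a|)=\int|a(y)|\left\{2\operatorname{Re}\int g_y\,\mathrm d\sigma-\int|g_y|^2\mathrm d\tau\right\}\mathrm dy\le\|a\|_1D(\sigma,\tau).\qquad\square$$

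If $Z$ has law $\tau$, the density of $(e_t\tau)*\nu_l$ with respect to $\tau*\nu_l$ is $z\mapsto E(e^{it\cdot Z}\mid Z+\delta_l=z)$. It has the same modulus as $E(e^{it\cdot\delta_l}\mid Z+\delta_l=z)$. Therefore the series in (3) equals $I(e_t\tau,\tau)$.

**Lemma 2** *Suppose that $I(\sigma,\tau)<\infty$ for some $\sigma\ne0$ and some $\tau$. Then there are a continuous probability density $w$ and a ball $U$ such that*

$$\sup_{t\in U}I(e_tw,w)<\infty. \tag{6}$$

*Consequently, (3) holds if and only if $I(\sigma,\tau)=\infty$ for all $\sigma\neq0$ and all $\tau$.*

*Proof* Choose $t_0$ and $r>0$ so that $\sigma^{ft}$ has no zeros on the closure of $B(-t_0,2r)$. Wiener's lemma states that if the transform of an integrable function has no zeros on a compact set, then its reciprocal agrees on that set with the transform of an integrable function (Reiter and Stegeman 2000). Applying it to the convolution of $\sigma$ with a Gaussian density, we find $a\in L^1(\mathbb R^d)$ with $a^{ft}\sigma^{ft}=1$ on $B(-t_0,2r)$.

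Let $w_0$ be a bounded continuous probability density whose transform is supported in $B(0,r)$, for example a product of Fejér kernels. Put $u:=\tau*|a|$, $c:=(1+\|u\|_1)^{-1}$ and

$$w:=c_0\left(w_0+c\,u*w_0+c^2\,u*u*w_0+\cdots\right),$$

where $c_0$ makes $\int w=1$. The series converges uniformly and in $L^1$. Thus $w$ is a continuous density, $w^{ft}$ is supported in $B(0,r)$, and $u*w\le c^{-1}w$.

For $t\in U:=B(t_0,r)$, the transform of $e_tw$ is supported in $B(-t_0,2r)$, so that $e_tw=\sigma*a*(e_tw)$. Using Lemma 1(iii), and then Lemma 1(iv) twice, we obtain

$$I(e_tw,w)\le c^{-1}I\big(\sigma*a*(e_tw),\ \tau*|a|*w\big)\le c^{-1}\|a\|_1I(\sigma,\tau).$$

This proves (6), which contradicts (3). Conversely, a failure of (3) gives a pair $(e_t\tau,\tau)$ with $e_t\tau\ne0$ and finite $I$. $\square$

In Sect. 4 we shall also use information on the tails of $X$. For this purpose, let $V\ge1$ be a continuous function on $\mathbb R^d$ and consider the condition

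$$I(\sigma,\tau)=\infty\quad\text{whenever }\sigma\ne0\text{ and }\int V\,\mathrm d|\sigma|+\int V\,\mathrm d\tau<\infty. \tag{7}$$

By Lemma 2, (7) with $V=1$ is equivalent to (3).

The next lemma takes the place of division by the Fourier transform. It rests on the duality between linear estimators and two-point testing bounds, an idea developed by Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).

**Lemma 3** *Assume (7). For every real $\phi\in C_c$ and $\eta>0$, there are an integer $N$ and real $g_1,\dots,g_N\in C_c$ such that for all $x\in\mathbb R^d$,*

$$\left|\sum_{l=1}^NEg_l(x+\delta_l)-\phi(x)\right|\le\eta V(x),\qquad\sum_{l=1}^NEg_l^2(x+\delta_l)\le\eta V(x). \tag{8}$$

*Proof* Let $g=(g_l)$ range over the sequences of real functions in $C_c$ with finitely many nonzero terms. The functions

$$Ag(x):=\sum_lEg_l(x+\delta_l),\qquad Qg(x):=\sum_lEg_l^2(x+\delta_l)$$

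belong to $C_0$ by dominated convergence. Since $A$ is linear and $Q$ is pointwise convex,

$$\mathcal S:=\{(Ag/V,\,u):\ g\text{ as above},\ u\in C_0,\ u\ge Qg/V\}$$

is a convex subset of the real space $C_0\times C_0$. It suffices to show that $(\phi/V,0)$ lies in its closure.

If it does not, the Hahn–Banach and Riesz theorems give real measures $\sigma_0,\tau_0$ with

$$\sup_{(v,u)\in\mathcal S}\left\{2\int v\,\mathrm d\sigma_0-\int u\,\mathrm d\tau_0\right\}<2\int\frac{\phi}{V}\,\mathrm d\sigma_0. \tag{9}$$

The set $\mathcal S$ contains $(0,u)$ for every nonnegative $u\in C_0$, so $\tau_0\ge0$. It contains $(0,0)$, so $\sigma_0\ne0$. Put $\sigma:=\sigma_0/V$ and $\tau:=\tau_0/V$. At the point $(Ag/V,Qg/V)$, the expression in braces equals

$$\sum_l\left\{2\int g_l\,\mathrm d(\sigma*\nu_l)-\int g_l^2\,\mathrm d(\tau*\nu_l)\right\}.$$

Its supremum over $g$ is $I(\sigma,\tau)$. By (9) this is finite, contrary to (7). $\square$

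We now define the estimator. Let $\varphi$ be the tensor product of a Daubechies scaling function, of order so large that $\varphi^{ft}\in L^1(\mathbb R^d)$ (Daubechies 1992). In particular $\varphi\in C_c$. Denote the associated wavelets by $\psi^e$ $(1\le e<2^d)$, and let $R$ exceed the diameters of the supports of $\varphi$ and all $\psi^e$. Put $\varphi_{j,k}(x):=2^{jd/2}\varphi(2^jx-k)$, and define $\psi^e_{j,k}$ likewise. The projection $P_jf(x):=\int\Phi_j(x,u)f(u)\,\mathrm du$ has the symmetric kernel $\Phi_j(x,u):=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(u)$, and

$$\int\Phi_j(x,u)\,\mathrm du=1,\qquad|\Phi_j(x,u)|\lesssim2^{jd}\mathbf 1_{\{|x-u|<R2^{-j}\}},\qquad\sum_k|\varphi_{j,k}(x)|\lesssim2^{jd/2}. \tag{10}$$

For $j\ge1$, let $K_j$ be the set of $k\in\mathbb Z^d$ for which the support of $\varphi_{j,k}$ meets $\{|x|\le j\}$. Then $\#K_j\lesssim j^d2^{jd}$. For each $k\in K_j$, apply Lemma 3 with $\phi=\varphi_{j,k}$ and $\eta=2^{-3jd}$, and call the resulting functions $g_{l,j,k}$. After adding zero functions, we may assume that $1\le l\le N_j$ for all $k\in K_j$, where $N_1<N_2<\cdots$. These choices do not depend on $m$, $f_X$ or the law of $\varepsilon$.

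With the truncation $T_j(y):=\max\{-j,\min\{y,j\}\}$, set

$$\hat\alpha_{j,k}:=\sum_{l=1}^{N_j}g_{l,j,k}(W_l),\qquad\hat\gamma_{j,k}:=\sum_{l=1}^{N_j}T_j(Y_l)\,g_{l,j,k}(W_l). \tag{11}$$

For $n\ge N_1$, take $j=j_n:=\max\{q:N_q\le n\}$, which tends to infinity, and define

$$f_{X,n}:=\sum_{k\in K_j}\hat\alpha_{j,k}\varphi_{j,k},\qquad p_n:=\sum_{k\in K_j}\hat\gamma_{j,k}\varphi_{j,k},\qquad\hat m_n:=\frac{p_n}{f_{X,n}}. \tag{12}$$

A ratio with zero denominator is taken to be zero. The error caused by sampling and by the noises is measured by

$$\Delta_n:=\sup_{|x|\le j}\Big\{\big|f_{X,n}(x)-E\Phi_j(x,X)\big|+\big|p_n(x)-E[T_j(Y)\Phi_j(x,X)]\big|\Big\},\qquad j=j_n. \tag{13}$$

**Lemma 4** *If (7) holds and $EV(X)<\infty$, then $\Delta_n\to0$ almost surely. This remains true for arbitrary i.i.d. pairs $(X_l,Y_l)$ independent of the noises.*

*Proof* Put $\alpha_{j,k}:=E\varphi_{j,k}(X)$ and $\gamma_{j,k}:=E[T_j(Y)\varphi_{j,k}(X)]$. By (10), $\Delta_n\lesssim M_{j_n}$, where

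$$M_j:=2^{jd/2}\max_{k\in K_j}\big(|\hat\alpha_{j,k}-\alpha_{j,k}|+|\hat\gamma_{j,k}-\gamma_{j,k}|\big). \tag{14}$$

Let $g=(g_{l,j,k})_l$. Independence gives $E\hat\gamma_{j,k}=E[T_j(Y)Ag(X)]$ and $\operatorname{Var}\hat\gamma_{j,k}\le j^2E\,Qg(X)$. By (8),

$$|E\hat\gamma_{j,k}-\gamma_{j,k}|\le j\,2^{-3jd}EV(X),\qquad\operatorname{Var}\hat\gamma_{j,k}\le j^2\,2^{-3jd}EV(X).$$

The same bounds hold for $\hat\alpha_{j,k}$. Hence

$$EM_j^2\lesssim2^{jd}\cdot j^d2^{jd}\cdot j^22^{-3jd}=j^{d+2}2^{-jd}.$$

It follows that $\sum_jM_j^2<\infty$ almost surely, and so $M_j\to0$. $\square$

In model (1), the two expectations in (13) are $P_jf_X(x)$ and $P_jp^{(j)}(x)$, where

$$p^{(j)}(u):=f_X(u)\,ET_j(m(u)+\varepsilon).$$

The next lemma shows that truncation does not spoil any regular point.

**Lemma 5** *At every regular point $x$,*

$$\rho_q(x):=\sup_{j\ge q}\ 2^{qd}\int_{B(x,R2^{-q})}\Big(|p^{(j)}(u)-p(x)|+|f_X(u)-f_X(x)|\Big)\mathrm du\longrightarrow0\qquad(q\to\infty).$$

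*Proof* Since $E\varepsilon=0$, dominated convergence shows that $c_j:=|ET_j(m(x)+\varepsilon)-m(x)|\to0$. As $T_j$ is 1-Lipschitz,

$$\begin{aligned}|p^{(j)}(u)-p(x)|&\le f_X(u)|m(u)-m(x)|+c_jf_X(u)+|m(x)|\,|f_X(u)-f_X(x)|\\&\le|p(u)-p(x)|+c_jf_X(u)+2|m(x)|\,|f_X(u)-f_X(x)|.\end{aligned}$$

Average this over $B(x,R2^{-q})$. The first and third averages tend to zero, and those of $f_X$ remain bounded. Finally, $\sup_{j\ge q}c_j\to0$. $\square$

These lemmas give the first half of our characterization.

**Theorem 2** *Consider model (1) with noises satisfying (3), and define $\hat m_n$ by (11)–(12) with $V=1$. Then, with probability one,*

$$\lim_{n\to\infty}\hat m_n(x)=m(x)\quad\text{at every regular point }x.$$

*The same conclusion holds for the estimator built from a general $V$, if (3) is replaced by (7) and $EV(X)<\infty$.*

*Proof* We work on the event $\{\Delta_n\to0\}$, which has probability one by Lemma 4. Let $x$ be regular and $j=j_n\ge|x|$. By (10) and (13),

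$$|p_n(x)-p(x)|\le\Delta_n+\int|\Phi_j(x,u)|\,|p^{(j)}(u)-p(x)|\,\mathrm du\lesssim\Delta_n+\rho_j(x).$$

The same bound holds for $|f_{X,n}(x)-f_X(x)|$. Both errors tend to zero by Lemma 5, and $f_X(x)>0$. $\square$

*Remark 1* The exceptional event does not depend on $x$, and $Y$ need not be integrable. The use of (10) at Lebesgue points is the classical argument for wavelet expansions (Kelly et al. 1994).

## 3 Necessity of the noise condition

Suppose that (3) fails. Lemma 2 then provides frequencies about which the whole data sequence carries only finite information. This is not yet a counterexample in model (1). Because $\varepsilon$ is independent of $X$, the data also carry information on $f_X\cdot F(m)$ for nonlinear functions $F$, and these have other frequencies.

We therefore let $m$ take the values $\pm1$, so that $p=h$ and $f_X=|h|$ for some function $h$. The difficulty is that $|h|$ vanishes where $h$ changes sign, so $I(h,|h|)$ involves small denominators. A random choice of $h$ controls them.

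**Lemma 6** *If (3) fails, there is a real continuous function $h$ with $\|h\|_1=1$ and $I(h,|h|)<\infty$.*

*Proof* Take $w$ and $U$ from Lemma 2, and let

$$\Gamma(x):=\frac1{|U|}\int_U\cos(t\cdot x)\,\mathrm dt.$$

This function is positive definite, with $\Gamma(0)=1$ and $1-\Gamma(x)\lesssim|x|^2$. By Kolmogorov's continuity criterion, there is a centered stationary Gaussian field $G$ with covariance $\Gamma$ and continuous paths. Moreover, $\Gamma$ is continuous, exceeds $-1$ everywhere and vanishes at infinity. Hence $\inf\Gamma>-1$.

For a probability measure $\mu$, put $\xi_\mu:=\int G\,\mathrm d\mu$ and $\zeta_\mu:=\int|G|\,\mathrm d\mu$. The variable $\xi_\mu$ is centered Gaussian with variance

$$s_\mu^2=\iint\Gamma(x-y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)=\frac1{|U|}\int_U|\mu^{ft}(t)|^2\,\mathrm dt.$$

We claim that, with a constant independent of $\mu$,

$$E\big(\xi_\mu^2/\zeta_\mu\big)\lesssim s_\mu^2. \tag{15}$$

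If $s_\mu^2>1/4$, this follows from $\xi_\mu^2/\zeta_\mu\le\zeta_\mu$ and $E\zeta_\mu\le1$.

Suppose that $s_\mu^2\le1/4$. Let $S:=\{(x,y):\Gamma(x-y)\le1/2\}$ and $\theta:=(\mu\otimes\mu)(S)$. Then $1/4\ge s_\mu^2\ge(1-\theta)/2-\theta$, so $\theta\ge1/6$. For $(x,y)\in S$, the correlation of $G(x)$ and $G(y)$ lies in $[\inf\Gamma,1/2]$. Their joint density on $\mathbb R^2$ is therefore bounded by a constant, and

$$E\big(|G(x)|+|G(y)|\big)^{-3/2}\lesssim1\quad\text{uniformly on }S.$$

We also have

$$\zeta_\mu\ge\frac1{12}\cdot\frac1\theta\iint_S\big(|G(x)|+|G(y)|\big)\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$

Jensen's inequality now gives $E\zeta_\mu^{-3/2}\lesssim1$. By Hölder's inequality,

$$E\big(\xi_\mu^2/\zeta_\mu\big)\le\big(E\xi_\mu^6\big)^{1/3}\big(E\zeta_\mu^{-3/2}\big)^{2/3}\lesssim s_\mu^2,$$

which proves (15).

Set $h:=Gw$. Almost surely, $h$ is continuous, integrable and not identically zero. Let $Z$ have density $w$, and let $\mu_{l,z}$ be the conditional law of $Z$ given $Z+\delta_l=z$. With respect to $w*\nu_l$, the measures $h*\nu_l$, $|h|*\nu_l$ and $(e_tw)*\nu_l$ have the densities $\xi_{\mu_{l,z}}$, $\zeta_{\mu_{l,z}}$ and $\mu_{l,z}^{ft}(t)$. Lemma 1(i), Tonelli's theorem, (15) and (6) give

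$$E\,I(h,|h|)=\sum_l\int E\left(\frac{\xi_{\mu_{l,z}}^2}{\zeta_{\mu_{l,z}}}\right)(w*\nu_l)(z)\,\mathrm dz\lesssim\frac1{|U|}\int_UI(e_tw,w)\,\mathrm dt<\infty.$$

Thus almost every realization of $h$ has the required properties after normalization. $\square$

We shall use Kakutani's (1948) theorem in the following form. Two infinite product probability measures are equivalent if their corresponding factors are equivalent and the squared Hellinger distances between those factors are summable.

**Theorem 3** *Suppose that (3) fails. Then there is a real continuous function $h$ with $\|h\|_1=1$ and the following property. In model (1) with $f_X=|h|$ and $\varepsilon\sim N(0,1)$, the laws of the whole sequence $(W_l,Y_l)_{l\ge1}$ under*

$$m=\operatorname{sign}h\qquad\text{and}\qquad m=-\operatorname{sign}h$$

*are equivalent. Every $x$ with $f_X(x)>0$ is regular in both models, and at no such point does any estimator converge in probability to $m(x)$ in both models.*

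*Proof* Take $h$ from Lemma 6. Let $a_l:=h^+*\nu_l$ and $b_l:=h^-*\nu_l$, where $h^\pm$ are the positive and negative parts of $h$. Let $n_\pm$ be the densities of $N(\pm1,1)$. In the two models, $(W_l,Y_l)$ has the densities

$$F_l^\pm(z,y)=a_l(z)\,n_\pm(y)+b_l(z)\,n_\mp(y).$$

They vanish on the same set, and

$$\begin{aligned}\iint\left(\sqrt{F_l^+}-\sqrt{F_l^-}\right)^2&\le\iint\frac{(F_l^+-F_l^-)^2}{F_l^++F_l^-}\\&=\int\frac{(a_l-b_l)^2}{a_l+b_l}\cdot\int\frac{(n_+-n_-)^2}{n_++n_-}\le2D(h*\nu_l,|h|*\nu_l).\end{aligned}$$

The sum over $l$ is finite, so the two laws are equivalent.

Since $f_X=|h|$ and $p=\pm h$ are continuous, each $x$ with $h(x)\neq0$ is regular. If an estimator converged in probability to $m(x)$ in both models, a subsequence would converge almost surely to $1$ under one law and to $-1$ under the other. This is impossible for equivalent laws. $\square$

*Remark 2* By Theorems 2 and 3, condition (3) is equivalent to the existence of a strongly consistent estimator in model (1), and also to the existence of a weakly consistent one. The obstruction remains when $f_X$ and the law of $\varepsilon$ are known.

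## 4 Consistency with Fourier-oscillating and other noises

To apply the criterion, we begin with a sufficient condition in terms of ordinary Fourier transforms.

**Lemma 7** *Condition (3) holds if*

$$\sum_{l=1}^\infty\sup_{t\in U}|\nu_l^{ft}(t)|^2=\infty\quad\text{for every ball }U. \tag{16}$$

*Proof* Suppose that $I(\sigma,\tau)<\infty$ with $\sigma\ne0$. Choose a ball $U$ on which $|\sigma^{ft}|\ge c>0$. By Lemma 1(ii),

$$c^2\sum_l\sup_U|\nu_l^{ft}|^2\le\sum_l\|\sigma*\nu_l\|^2\le\|\tau\|\,I(\sigma,\tau)<\infty,$$

contrary to (16). $\square$

Condition (16) is not necessary in general, but it is necessary for Gaussian noises.

*Example 1* Let $\nu_l$ be uniform on $\prod_{s=1}^d[-a_{l,s},a_{l,s}]$ with all $a_{l,s}\ge1$, and put $v_l:=\prod_sa_{l,s}$. Then

$$(3)\text{ holds}\iff\sum_lv_l^{-1}=\infty.$$

To see this, suppose that $I(\sigma,\tau)<\infty$ with $\sigma\neq0$. The density of $\tau*\nu_l$ is at most $\|\tau\|/v_l$. By Lemma 1(i) and Plancherel's formula,

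$$\|\tau\|\,D(\sigma*\nu_l,\tau*\nu_l)\ge v_l\|\sigma*\nu_l\|_2^2=\frac1{(2\pi)^dv_l}\int|\sigma^{ft}(t)|^2\prod_{s=1}^d\frac{\sin^2(a_{l,s}t_s)}{t_s^2}\,\mathrm dt.$$

The function $|\sigma^{ft}|$ is bounded away from zero on some bounded box, and $\inf_{a\ge1}\int_J\sin^2(ay)\,\mathrm dy>0$ for every nondegenerate interval $J$. So the last integral has a positive lower bound independent of $l$, and $\sum_lv_l^{-1}<\infty$.

Conversely, let $\sigma$ be the $d$-fold tensor power of the difference of the unit masses at $0$ and $1$. Then $\|\sigma*\nu_l\|=v_l^{-1}$, and Lemma 1(ii) gives $I(\sigma,|\sigma|)\le\sum_lv_l^{-1}$.

In particular, $d=1$ and $a_{l,1}=l$ give the example of Sect. 1, for which (16) fails.

*Example 2* Let $\nu_l=N(0,\Sigma_l)$ with arbitrary covariance matrices. Then

$$(3)\text{ holds}\iff\sum_l\exp\Big(-\inf_{t\in U}t\cdot\Sigma_lt\Big)=\infty\text{ for every ball }U.$$

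Sufficiency is Lemma 7. For necessity, suppose that $\kappa_l:=\inf_{t\in U}t\cdot\Sigma_lt$ satisfies $\sum_le^{-\kappa_l}<\infty$. Choose a Schwartz function $\sigma\ne0$ whose transform is supported in $4U:=\{4t:t\in U\}$.

Fix $l$ with $\kappa_l\ge1$. Let $t^*\in\overline U$ attain the infimum, and put $v:=\Sigma_lt^*/\sqrt{\kappa_l}$. Minimality on the convex set $\overline U$ gives $v\cdot t\ge\sqrt{\kappa_l}$ on $U$. The Cauchy–Schwarz inequality shows that $\Sigma_l-vv^T$ is positive semidefinite. Hence $\nu':=N(0,vv^T)$ is a convolution factor of $\nu_l$.

Fix a smooth function $\chi$ that equals $0$ on $[-2,2]$ and $1$ outside $(-4,4)$. Define $b\in L^1(\mathbb R)$ by $b^{ft}(y)=e^{-y^2/2}\chi(y/\sqrt{\kappa_l})$. The image of $b$ under $y\mapsto yv$ has the transform $b^{ft}(v\cdot t)$, which agrees with that of $\nu'$ on $4U$. Therefore

$$\|\sigma*\nu_l\|\le\|\sigma*\nu'\|\le\|\sigma\|\,\|b\|_1\lesssim\|b^{ft}\|_2+\|(b^{ft})'\|_2\lesssim\left(\int_{|y|\ge2\sqrt{\kappa_l}}(1+y^2)e^{-y^2}\mathrm dy\right)^{1/2}\lesssim e^{-\kappa_l}.$$

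Only finitely many $\kappa_l$ are below $1$. So $I(\sigma,|\sigma|)<\infty$ by Lemma 1(ii), and (3) fails.

For $d=1$ this is the Gaussian condition found by Delaigle and Meister (2008) for density estimation. In higher dimensions the infimum matters. Take $d=2$ and $\Sigma_l=\mathrm{Id}+l^3\theta_l\theta_l^T$, where the unit vectors $\theta_l$ are dense in the circle. Every ball contains a vector orthogonal to $\theta_l$ for infinitely many $l$, so (3) holds. Yet $\sum_l|\nu_l^{ft}|^2$ is locally integrable, and hence finite almost everywhere.

We turn to a common noise. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and unbounded, and put

$$L(\omega):=\int_1^\infty\frac{\omega(r)}{r^2}\,\mathrm dr.$$

We need two classical facts, going back to Levinson and to Paley and Wiener. See Koosis (1988), and Bhowmik and Ray (2018, Lemma 2.2) for the first one in $\mathbb R^d$.

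(a) If $L(\omega)=\infty$, then for every $r>0$ the functions $e_t$ $(|t|<r)$ span a dense subspace of $\{\phi:\phi e^{-\omega(|\cdot|)}\in C_0\}$ with the norm $\|\phi e^{-\omega(|\cdot|)}\|_\infty$.

(b) If $L(\omega)<\infty$, then for every $b>0$ there is a continuous function $u\ne0$, supported in $[-b,b]$, with $|u^{ft}(y)|\lesssim e^{-\omega(|y|)}$ on $\mathbb R$.

**Theorem 4** *Let $\nu_l=\nu$ for all $l$, and put $V(x):=e^{\omega(|x|)}$.*

(i) *Condition (3) holds if and only if $\nu^{ft}$ does not vanish identically on any ball.*

(ii) *If $L(\omega)=\infty$, then (7) holds for every $\nu$. Hence the estimator built from $V$ is strongly consistent at all regular points whenever $EV(X)<\infty$.*

(iii) *If $L(\omega)<\infty$ and $\nu^{ft}$ vanishes on a ball, then the conclusion of Theorem 3 holds with a design satisfying $EV(X)<\infty$.*

*Proof* (i) Sufficiency follows from Lemma 7. If $\nu^{ft}=0$ on $B(-t,r)$, then the density $w_0$ from the proof of Lemma 2 satisfies $(e_tw_0)*\nu=0$. Thus $I(e_tw_0,w_0)=0$.

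(ii) Suppose that $I(\sigma,\tau)<\infty$ and $\int V\,\mathrm d|\sigma|<\infty$. All terms of the series $I(\sigma,\tau)$ are equal, so they vanish and $\sigma*\nu=0$. Since $\nu^{ft}(0)=1$, the transform $\sigma^{ft}$ vanishes near the origin. The measure $\sigma$ is a continuous functional on the space in (a), and it annihilates a dense subspace. Hence $\sigma=0$.

(iii) Let $\nu^{ft}$ vanish on $B(t_0,r)$, and therefore on $B(-t_0,r)$. Apply (b) to the function $y\mapsto\omega(\sqrt d\,y)+\log(1+y)$, with $2b\sqrt d<r$. Put

$$h(x):=c\cos(t_0\cdot x)\prod_{s=1}^d|u^{ft}(x_s)|^2,\qquad c>0.$$

Then $h\not\equiv0$ and $|h(x)|V(x)\lesssim\prod_s(1+|x_s|)^{-2}$. Choose $c$ so that $\|h\|_1=1$. The transform of $h$ is supported in $B(t_0,r)\cup B(-t_0,r)$, so $h*\nu=0$ and $I(h,|h|)=0$. The proof of Theorem 3 applies to this $h$. $\square$

*Remark 3* The condition in (i) is the known identifiability condition of density deconvolution. In (ii) one may take $\omega(r)=r/\log(e+r)$. For any common noise at all, this gives a single estimator that is strongly consistent for every design with an exponential moment, and in particular for every compactly supported design.

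The functions in Lemma 3 come from a separation argument. For most common noises they can be replaced by a formula. Suppose that $\nu^{ft}\ne0$ almost everywhere, as is the case for all noises in Theorem 1. Following the ridge idea of Hall and Meister (2007), define the real functions

$$g_{j,k}^{(n)}(z):=\frac1{(2\pi)^d}\int e^{it\cdot z}\,\overline{\varphi_{j,k}^{ft}(t)}\,\frac{\overline{\nu^{ft}(t)}}{|\nu^{ft}(t)|^2+n^{-1/2}}\,\mathrm dt,$$

and replace (11) by

$$\hat\alpha_{j,k}:=\frac1n\sum_{l=1}^ng_{j,k}^{(n)}(W_l),\qquad\hat\gamma_{j,k}:=\frac1n\sum_{l=1}^nT_j(Y_l)\,g_{j,k}^{(n)}(W_l). \tag{17}$$

Let $j_n$ be the largest $j\ge1$ such that

$$2^{jd}\le n^{1/5}\qquad\text{and}\qquad b_n(j):=\int\frac{|\varphi^{ft}(2^{-j}t)|}{1+\sqrt n\,|\nu^{ft}(t)|^2}\,\mathrm dt\le j^{-2}, \tag{18}$$

with $j_n:=1$ if there is none.

**Theorem 5** *Let $\nu_l=\nu$ with $\nu^{ft}\ne0$ almost everywhere. For the estimator defined by (12), (17) and (18), we have $j_n\to\infty$. Moreover, $\Delta_n\to0$ almost surely for arbitrary i.i.d. pairs $(X_l,Y_l)$ independent of the noises. In model (1), with probability one, $\hat m_n(x)\to m(x)$ at every regular point.*

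*Proof* For fixed $j$, $b_n(j)\to0$ by dominated convergence. Hence $j_n\to\infty$. Let $n$ be large and $j=j_n$. Since $|\varphi_{j,k}^{ft}(t)|=2^{-jd/2}|\varphi^{ft}(2^{-j}t)|$, Fourier inversion gives

$$\sup_x\big|Eg_{j,k}^{(n)}(x+\delta_1)-\varphi_{j,k}(x)\big|\le2^{-jd/2}b_n(j),\qquad\|g_{j,k}^{(n)}\|_\infty\lesssim2^{jd/2}n^{1/4}.$$

The first bound yields $2^{jd/2}|E\hat\gamma_{j,k}-\gamma_{j,k}|\le1/j$. By the second, $2^{jd/2}\hat\gamma_{j,k}$ is a mean of $n$ independent variables bounded by $Cn^{9/20}\log n$. Hoeffding's inequality gives

$$P\left(2^{jd/2}|\hat\gamma_{j,k}-E\hat\gamma_{j,k}|>n^{-1/40}\right)\le2\exp\left(-cn^{1/20}/\log^2n\right).$$

The same estimates hold for $\hat\alpha_{j,k}$, and $\#K_j\lesssim n$. By the Borel–Cantelli lemma, the quantity (14) is almost surely $O(j_n^{-1}+n^{-1/40})$. Thus $\Delta_n\to0$, and the proof of Theorem 2 applies. $\square$

*Remark 4* Theorem 5 covers the Fourier-oscillating noises (4) without compact support, square integrability or a fourth moment. This removes the restriction discussed in Remark 2 of Guo and Liu (2017).

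## 5 Consistency for thresholding estimators and general designs

In this section, $p_n$ and $f_{X,n}$ are the estimators of Theorem 2 or Theorem 5, under the corresponding assumptions on the noises and on $EV(X)$. We use only that $j_n\to\infty$ and that $\Delta_n\to0$ almost surely.

Let $\Theta$ be any rule such that

$$\Theta(\beta,\lambda)=0\ \text{ if }|\beta|\le\lambda,\qquad|\Theta(\beta,\lambda)-\beta|\le\lambda\ \text{ for all }\beta. \tag{19}$$

Hard and soft thresholding both satisfy (19). Choose a coarse level $0\le j_{0,n}\le j_n$ and thresholds $0\le\lambda_{n,0}\le\lambda_{n,1}\le\cdots$. All of them may depend on the data. With the empirical wavelet coefficients $\hat\beta^e_{q,k}:=\langle p_n,\psi^e_{q,k}\rangle$, define

$$p_n^*:=P_{j_{0,n}}p_n+\sum_{q=j_{0,n}}^{j_n-1}\sum_{e,k}\Theta\big(\hat\beta^e_{q,k},\lambda_{n,q}\big)\,\psi^e_{q,k}. \tag{20}$$

Define $f_{X,n}^*$ from $f_{X,n}$ in the same way, and put $\hat m_n^*:=p_n^*/f_{X,n}^*$.

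Guo and Liu (2017, Sect. 5) ask whether a thresholding estimator is strongly consistent. They observe that the random indicators destroy the cancellation in their fourth moment bound. We argue on each sample path instead, adapting the splitting of levels that Tao (1996) uses for deterministic wavelet series.

**Theorem 6** *Consider model (1). Suppose that almost surely either $j_{0,n}\to\infty$, or $\lambda_{n,q}\to0$ for each fixed $q$. Then, with probability one, $\hat m_n^*(x)\to m(x)$ at every regular point $x$.*

*Proof* Fix a sample path on which the assumption holds and $\Delta_n\to0$. Let $x$ be regular, and let $n$ be so large that $j=j_n\ge|x|+R$. Then $|p_n-P_jp^{(j)}|\le\Delta_n$ on $B(x,R)$.

The functions $\varphi_{q,k}$ $(q\le j)$ and $\psi^e_{q,k}$ $(q<j)$ are finite linear combinations of the $\varphi_{j,k'}$. So they have the same inner products with $P_jp^{(j)}$ as with $p^{(j)}$. Together with (10) and $\int\psi^e=0$, this gives

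$$|P_qp_n(x)-p(x)|\le C\big(\Delta_n+\rho_q(x)\big)\qquad(1\le q\le j), \tag{21}$$

$$2^{qd/2}|\hat\beta^e_{q,k}|\le C\big(\Delta_n+\rho_q(x)\big)\qquad(1\le q<j,\ \psi^e_{q,k}(x)\ne0). \tag{22}$$

Fix $\eta>0$. By Lemma 5 there is $q_1\ge1$ such that both right-hand sides are at most $\eta$ for all $q\ge q_1$ and all large $n$. For large $n$ we have $q_2:=\max\{q_1,j_{0,n}\}\le j$. Let $J$ be the smallest $q\in[q_2,j)$ with $2^{qd/2}\lambda_{n,q}\ge\eta$, and let $J:=j$ if there is none.

By (19), thresholding at level $q$ changes the value at $x$ by at most a constant times $2^{qd/2}\lambda_{n,q}$. We distinguish three ranges of levels.

- The range $j_{0,n}\le q<q_2$ is eventually empty if $j_{0,n}\to\infty$. Otherwise its total change is $\lesssim\sum_{q<q_1}2^{qd/2}\lambda_{n,q}$, which tends to zero.
- If the range $q_2\le q<J$ is nonempty, monotonicity of the thresholds bounds its total change by a constant times $2^{(J-1)d/2}\lambda_{n,J-1}<\eta$.
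- For $J\le q<j$, (22) shows that every coefficient contributing at $x$ has modulus at most $\eta2^{-qd/2}\le\lambda_{n,q}$. All these coefficients are set to zero.

Consequently $|p_n^*(x)-P_Jp_n(x)|\lesssim\eta+o(1)$. By (21), $|P_Jp_n(x)-p(x)|\le\eta$. As $\eta$ is arbitrary, $p_n^*(x)\to p(x)$. The same argument gives $f_{X,n}^*(x)\to f_X(x)>0$. $\square$

Finally, we drop the existence of $f_X$ and the independence of $X$ and $\varepsilon$. One more smoothing step suffices. With $H_j(u):=\max\{1-j|u|,0\}$, define

$$\tilde m_n:=\frac{H_j*p_n}{H_j*f_{X,n}},\qquad j=j_n. \tag{23}$$

We use two facts about an arbitrary probability measure $P_X$ on $\mathbb R^d$, as in the error-free analysis of Devroye (1981). First, $\liminf_{r\to0}r^{-d}P_X(B(x,r))>0$ for $P_X$-almost every $x$. Second, if $u\in L^1(P_X)$, then the $P_X$-averages of $u$ over $B(x,r)$ tend to $u(x)$ as $r\to0$, for $P_X$-almost every $x$.

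**Theorem 7** *Let $(X_l,Y_l)$ be arbitrary i.i.d. pairs, independent of the noises, with $E|Y|<\infty$. Let $P_X$ be the law of $X$ and $m(x):=E(Y\mid X=x)$. Then, with probability one, $\tilde m_n(x)\to m(x)$ for $P_X$-almost every $x$.*

*Proof* Since $H_j$ is $j$-Lipschitz, (10) gives

$$\left|\int H_j(x-z)\Phi_j(z,u)\,\mathrm dz-H_j(x-u)\right|\lesssim j2^{-j}.$$

Also $\int H_j\lesssim j^{-d}$. Hence, on the event $\{\Delta_n\to0\}$ and for $|x|\le j-1$,

$$\big|H_j*p_n(x)-E[T_j(Y)H_j(x-X)]\big|+\big|H_j*f_{X,n}(x)-EH_j(x-X)\big|\lesssim j^{-d}\Delta_n+j^22^{-j}=o(j^{-d}). \tag{24}$$

For $P_X$-almost every $x$ there is $c(x)>0$ such that, for large $j$,

$$EH_j(x-X)\ge\tfrac12P_X\big(B(x,1/(2j))\big)\ge c(x)j^{-d}.$$

In view of (24), it remains to show that $P_X$-almost everywhere,

$$\frac{E[T_j(Y)H_j(x-X)]}{EH_j(x-X)}\to m(x). \tag{25}$$

We have $H_j(x-\cdot)=j\int_0^{1/j}\mathbf 1_{B(x,r)}\,\mathrm dr$. Hence, for each $u\in L^1(P_X)$, the ratio $E[u(X)H_j(x-X)]/EH_j(x-X)$ tends to $u(x)$ almost everywhere. Apply this to $m$ and to the functions

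$$u_M(x):=E\big(|Y|\mathbf 1_{\{|Y|>M\}}\mid X=x\big),\qquad M=1,2,\dots$$

For $j\ge M$ we have $|T_j(Y)-Y|\le|Y|\mathbf 1_{\{|Y|>M\}}$. So the upper limit of the absolute error in (25) is at most $u_M(x)$ for every $M$. Since $u_M\to0$ $P_X$-almost everywhere, (25) follows. $\square$

## 6 Concluding remarks

Theorems 2 and 3 settle when consistent estimation is possible in model (1) with known independent noises. If (3) holds, one wavelet estimator converges almost surely at all regular points, for every design density, regression function and centered regression error. If it fails, there are two opposite regression functions that cannot be distinguished with certainty even from the whole data sequence.

For a common noise, Theorem 4 reduces (3) to the requirement that $\nu^{ft}$ vanish on no ball. When $\nu^{ft}$ does vanish on a ball, the same theorem identifies exactly which tail conditions $Ee^{\omega(|X|)}<\infty$ restore consistency. Theorem 5 provides a closed form estimator whenever the zeros form a null set. Theorem 6 gives a strongly consistent thresholding estimator, built from our truncated coefficients, and Theorem 7 covers all integrable pairs $(X,Y)$.

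For general noises, the weights in (11) are specified as solutions of the convex inequalities (8), and we have no formula for them. The levels $j_n$ are chosen for consistency alone, and we make no claim about rates or finite sample behavior. We have also assumed that $\nu_l$ does not depend on the sample size, so that almost sure convergence refers to a single sequence of data.

## References

Belomestny, D., & Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Annals of Statistics*, *49*, 615–649.

Bhowmik, M., & Ray, S. K. (2018). A theorem of Levinson for Riemannian symmetric spaces of noncompact type. arXiv:1808.09710.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. Philadelphia: SIAM.

Delaigle, A., & Meister, A. (2007). Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *Journal of the American Statistical Association*, *102*, 1416–1426.

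Delaigle, A., & Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, *14*, 562–579.

Delaigle, A., & Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise. *Statistica Sinica*, *21*, 1065–1092.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, *9*, 1310–1319.

Devroye, L. (1989). Consistent deconvolution in density estimation. *Canadian Journal of Statistics*, *17*, 235–239.

Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, *19*, 668–701.

Fan, J., & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics*, *21*, 1900–1925.

Guo, H., & Liu, Y. (2017). Strong consistency of wavelet estimators for errors-in-variables regression model. *Annals of the Institute of Statistical Mathematics*, *69*, 121–144.

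Hall, P., & Meister, A. (2007). A ridge-parameter approach to deconvolution. *Annals of Statistics*, *35*, 1535–1558.

Juditsky, A. B., & Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, *37*, 2278–2300.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, *49*, 214–224.

Kelly, S. E., Kon, M. A., & Raphael, L. A. (1994). Local convergence for wavelet expansions. *Journal of Functional Analysis*, *126*, 102–138.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge: Cambridge University Press.

Meister, A. (2009). *Deconvolution Problems in Nonparametric Statistics*. Berlin: Springer.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Reiter, H., & Stegeman, J. D. (2000). *Classical Harmonic Analysis and Locally Compact Groups* (2nd ed.). Oxford: Oxford University Press.

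Tao, T. (1996). On the almost everywhere convergence of wavelet summation methods. *Applied and Computational Harmonic Analysis*, *3*, 384–387.

Thiam, B. (2026). Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341.
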